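# Sparse Stabilization of Critical Clusters in Uniform Inverter-Based Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linearized droop-controlled microgrid with uniform $R/X$ and droop ratios is stable when the eigenvalues of a weighted Laplacian lie below a threshold. This paper asks how many of its $v$ inverters must be retuned when $u$ eigenvalues violate that threshold. If the Kron-reduced network is bipartite, we give a polynomial-time procedure that meets the threshold with at most five times the minimum number of retunings. If the reduced network is also planar, we prove that $O(u\log(2v/u))$ retunings suffice for all line lengths and gains, and that this order is attained. Both results hold for general symmetric matrices with nonpositive off-diagonal entries. The second is a converse to Cauchy interlacing on planar graphs. They therefore apply, without bipartiteness, to placing ideal grid-forming sources under the generalized short-circuit ratio criterion, and to lowering the spectral radius of a graph. Radial microgrids, passive buses included, need at most $2u$ retunings. With odd cycles, one unstable eigenvalue can require $\sqrt v$ retunings in a planar microgrid, and on general networks the minimum is NP-hard to approximate within any constant.

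## I. Introduction

Grid-forming inverters are taking over the regulation of voltage and frequency in a growing number of distribution systems. Droop control lets them share load without communication [1], but it also lets closely connected units oscillate against each other. Such groups were named *critical clusters* in [2], and the role of line dynamics in their instability was explained in [3].

Gorbunov, Vorobev and Peng [4] gave the concept a spectral form. For uniform $R/X$ and droop ratios, each eigenvalue of a weighted Laplacian represents one cluster, and that cluster is unstable when the eigenvalue exceeds a topology-independent threshold. They proposed to restore stability by changing the gains or lines indicated by the eigenvector. Later work has produced certified regions of gains [5], participation analysis of black-box devices [6], and decentralized certificates [7], [8]. These methods do not bound the number of units that have to be changed. That number is a natural measure of cost when the units belong to different owners.

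The same selection problem arises at the other end of the spectrum. Grid-following converters need the smallest eigenvalue of a grounded Laplacian to exceed a threshold [9], and grid-forming units are placed heuristically to raise it [10]. In both settings, one must delete few rows and columns of a symmetric matrix to make it positive definite. Clark et al. [11] gave a greedy method for this problem with an instance-dependent guarantee. For adjacency matrices, Saha et al. [12] obtained logarithmic and polylogarithmic approximation factors with a relaxed threshold. To our knowledge, neither a constant factor at the exact threshold nor a sharp planar bound in terms of the number of offending eigenvalues was known.

This paper provides both. For the model of [4], with $v$ inverters and $u$ unstable clusters, the contributions are as follows.

1. For every bipartite reduced network, a polynomial-time procedure retunes at most **five times the minimum** number of inverters (Theorem IV.3). No spectral gap or slack in the threshold is needed.
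2. For every planar bipartite reduced network, **$O(u\log(2v/u))$ inverters suffice** (Theorem V.3), and this order is optimal (Theorem VI.1). For radial networks with arbitrary passive buses, $2u$ suffice (Theorem V.1).
3. Without bipartiteness, the planar bound fails and constant-factor approximation is NP-hard, even for $u=1$ (Theorems VI.1 and VI.2). A randomized eigenvector rule still has a margin-dependent guarantee on every network (Theorem VI.3).

Theorems IV.3 and V.3 are proved for a class of matrices that also contains the idealized placement problem of [10] and the vertex-deletion problem of [12], with unit costs. For those two problems, bipartiteness is not required.

## II. Problem Statement

A star shows why the eigenvector alone does not identify the inverters to retune. Let a hub with frequency droop gain $m_0$ be joined by lines of unit reactance to $L$ leaves, each with gain $m$. The largest eigenvalue of the weighted Laplacian is $m+Lm_0$. Its eigenvector equals $1$ at the leaves and $-Lm_0/m$ at the hub.

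Let $\mu_{cr}$ be the stability threshold, and choose
$$m=(1-\delta)\mu_{cr},\qquad Lm_0=2\delta\mu_{cr},\qquad 0<\delta<\frac1{2L+1}.$$
Exactly one cluster is unstable. The hub has both the smallest eigenvector magnitude and the smallest participation factor. Nevertheless, lowering $m_0$ alone restores stability, because $m<\mu_{cr}$.

Suppose instead that the hub and $L'$ of the leaves keep their gains. The criterion of the next section then requires
$$\frac{L}{2\delta}-L-\frac{L'(1-\delta)}{\delta}>0,$$
so more than half of the leaves must be retuned.

We therefore ask two questions. Can a nearly smallest stabilizing set be found efficiently? Is its size controlled by the number of unstable clusters?

## III. Modeling Approach

We use the electromagnetic model of [4] for a connected network, linearized at a flat voltage profile:
$$
\begin{aligned}
&\dot\theta=\omega,\qquad \tau\dot\omega=-\omega-\omega_0MI_d,\qquad \tau\dot V=-V+NI_q,\\
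&\omega_0^{-1}\dot I_d=\mathcal BV-\rho I_d+I_q,\qquad \omega_0^{-1}\dot I_q=\mathcal B\theta-\rho I_q-I_d .
\end{aligned}
$$
Here $\rho$ is the common $R/X$ ratio and $\tau$ is the common filter constant. The droop gains form positive diagonal matrices $M=\operatorname{diag}(m_i)$ and $N$, with $M=kN$. The matrix $\mathcal B$ is the Laplacian with weights $1/X_e$, Kron-reduced to the inverter buses. We call its graph the *reduced network*.

As shown in [4], the model splits into two-bus systems, one for each eigenvalue $\mu_i$ of $M\mathcal B$. Apart from the neutral common-phase mode, the stability criterion is
$$\max_i\mu_i<\mu_{cr},\tag{1}$$
where $\mu_{cr}$ depends only on $\rho$, $k$ and $\omega_0\tau$. We take this criterion from [4]. Throughout the paper, "stable" means that (1) holds.

### A. Retuning as deletion of rows and columns

For a symmetric matrix $A$, let $A_{-S}$ be the principal submatrix with the indices in $S$ removed. Define
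$$u(A)=\#\{\text{nonpositive eigenvalues of }A\},\qquad r(A)=\min\{|S|:A_{-S}\succ0\}.$$
The empty matrix counts as positive definite. Cauchy interlacing gives $r(A)\ge u(A)$.

For a microgrid, put
$$A=\mu_{cr}M^{-1}-\mathcal B.\tag{2}$$
By Sylvester's law of inertia, $u(A)$ is the number of eigenvalues $\mu_i\ge\mu_{cr}$, which we call the number of unstable clusters.

To *retune* an inverter means to give it any new positive gain $m_i$ while keeping the ratio $k$. This changes one diagonal entry of $A$. Retuning a set $S$ can achieve (1) exactly when $A_{-S}\succ0$. The condition is necessary because $A_{-S}$ does not change. It is sufficient because the diagonal entries in $S$ can be made arbitrarily large. Thus $r(A)$ is the minimum number of retunings.

Conversely, let $A$ be symmetric, with a connected graph, nonnegative off-diagonal entries and positive row sums. Then $A$ has the form (2), with
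$$1/X_{ij}=A_{ij},\qquad \mu_{cr}/m_i=\sum_jA_{ij}.\tag{3}$$

In proving upper bounds, we may assume that **all principal submatrices are nonsingular**. Indeed, replace $A$ by $A-\eta I$, where $\eta>0$ is smaller than every positive eigenvalue of every principal submatrix. This leaves each $u(A_{-S})$ unchanged.

### B. Sign structure

A *Z-matrix* is a real symmetric matrix with nonpositive off-diagonal entries. We use the standard fact that the inverse of a positive definite Z-matrix is entrywise nonnegative. Four selection problems lead to Z-matrices.

*Droop gains.* If the reduced network is bipartite, reversing the signs of the coordinates on one side turns (2) into a Z-matrix. Examples are trees, even rings, ladders and street grids with an inverter at every bus.

*Droop gains and line lengths.* Let a bipartite network have an inverter at every bus, incidence matrix $\nabla$, and diagonal reactance matrix $X$. Then (2) is a Schur complement of
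$$\begin{bmatrix}\mu_{cr}M^{-1}&\nabla^T\\ \nabla&X\end{bmatrix}.$$
This is again a Z-matrix after sign changes. Retuning an inverter or lengthening a line changes one of its diagonal entries.

*Grid-forming sources in a weak grid.* The generalized short-circuit ratio criterion [9] reads $\mathcal L-g_{cr}D\succ0$. Here $\mathcal L$ is the grounded Laplacian, $D$ is the diagonal matrix of converter ratings (zero at passive buses), and $g_{cr}$ is the critical ratio. A grid-forming source, idealized as a stiff voltage source, deletes the row and column of its bus [10]. This is a Z-matrix for every topology.

*Spectral radius.* For a symmetric nonnegative matrix $E$, the number $r(tI-E)$ is the minimum number of vertex deletions that bring its spectral radius below $t$.

## IV. Near-Optimal Selection Theory

We compare $A$ with positive definite matrices obtained by adding diagonal weights. The first lemma converts such weights into a stabilizing set. Its proof adapts the barrier method of [13], [14].

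**Lemma IV.1.** *Let $A$ be symmetric, and let $W\ge0$ be diagonal with $A+2W\succ0$. Put $\Phi=\operatorname{tr}\big(W(A+2W)^{-1}\big)$. A greedy procedure finds $S$ with $A_{-S}\succ0$ and $|S|\le\lfloor2\Phi\rfloor+1$.*

*Proof.* Let $K=\lfloor2\Phi\rfloor+1$ and $\delta=2/K$. Start from $t=2$ and $S=\emptyset$. With all matrices restricted to the indices outside $S$, we maintain
$$A+tW\succ0,\qquad \delta\operatorname{tr}\big(W(A+tW)^{-1}\big)<1.\tag{4}$$
If $W$ vanishes outside $S$, we are done. Otherwise we lower $t$ by $\delta$ and delete one index, as follows.

Let $b_j$ be the eigenvalues of $\delta W^{1/2}(A+tW)^{-1}W^{1/2}$. Since $\sum b_j<1$, the matrix $G=(A+(t-\delta)W)^{-1}$ exists and is positive definite. The eigenvalues of $\delta W^{1/2}GW^{1/2}$ are $x_j=b_j/(1-b_j)$. Write $s=\sum x_j>0$.

Deleting index $i$ replaces $G$ by $G-Ge_ie_i^TG/G_{ii}$. This lowers $\delta\operatorname{tr}(WG)$ by $\delta(GWG)_{ii}/G_{ii}$. The average of these decrements with weights $\delta W_{ii}G_{ii}/s$ is $\sum x_j^2/s$. Hence deleting the best index leaves a value of at most $s-\sum x_j^2/s$. By Cauchy–Schwarz,
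$$s^2\le\Big(\sum\frac{x_j}{1+x_j}\Big)\Big(\sum x_j(1+x_j)\Big)<s+\sum x_j^2 .$$
The remaining value is therefore below $1$, and (4) is restored. After $K$ steps, $t=0$. ∎

### A. Procedure for selecting the inverters

To make $\Phi$ small, we use iterative reweighting in the manner of the log-det heuristic [15]. Let $A$ be a nonsingular Z-matrix that is not positive definite, and define
$$\mathcal W=\{W\ge0\text{ diagonal}:\ A+W\succeq0\}.$$
For $W\in\mathcal W$, the matrix $H=A+2W$ is positive definite. Indeed, a null vector of $H$ would be annihilated by both $A+W$ and $W$, and hence by $A$. Moreover, $-H\preceq A\preceq H$, so
$$\det H\ge|\det A|.\tag{5}$$

Fix a tolerance $\xi\in[0,10^{-4}]$. Start from $W=aI$, where $a$ is the largest absolute row sum of $A$.

1. Put $H=A+2W$ and $G=H^{-1}$.
2. Consider the semidefinite program $\Lambda=\min_{U\in\mathcal W}\operatorname{tr}(GU)$. Find $W'\in\mathcal W$ with $\operatorname{tr}(GW')\le\Lambda+\xi$, and put $H'=A+2W'$.
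3. If $\ln\det H-\ln\det H'>0.01$, replace $W$ by $W'$ and return to step 1.
4. Otherwise, apply Lemma IV.1 to $W$ and output the resulting set.

By (5), at most $1+100\ln\big((3a)^v/|\det A|\big)$ programs are solved.

**Lemma IV.2.** *At termination, $2\Phi\le2\Lambda+0.02$. Moreover, with $G'=(H')^{-1}$, there is a vector $\phi\ge0$ such that*
$$\phi_i^2\le1.2\,G'_{ii}\ \text{ for all }i,\qquad \phi^TW'\phi\ge\Lambda,\qquad \phi^T(A+W')\phi\le\xi.\tag{6}$$

*Proof.* Let $y_j>0$ be the eigenvalues of $GH'$. Then
$$\ln\det H-\ln\det H'=\sum_j(y_j-1-\ln y_j)+2\big(\Phi-\operatorname{tr}(GW')\big).$$
At termination this gives
$$\sum_j(y_j-1-\ln y_j)+2(\Phi-\Lambda)\le0.0102 .$$
Every term on the left is nonnegative, which proves the first claim. Since $0.2-\ln1.2>0.017$, we also have $y_j<1.2$ for all $j$. Hence $G\preceq1.2\,G'$.

The program in step 2 is strictly feasible. By duality, there is $Y\succeq0$ with $Y_{ii}\le G_{ii}$ and $-\operatorname{tr}(AY)=\Lambda$. Put $\phi_i=\sqrt{Y_{ii}}$, so that the first inequality in (6) holds.

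Since $Y_{ij}\le\phi_i\phi_j$ and $A$ is a Z-matrix, we have $-\phi^TA\phi\ge\Lambda$. The second inequality now follows from $A+W'\succeq0$. The third follows from $\phi^TW'\phi\le\operatorname{tr}(GW')\le\Lambda+\xi$. ∎

### B. Approximation guarantee

**Theorem IV.3.** *For every rational Z-matrix $A$, a set $S$ with $A_{-S}\succ0$ and $|S|\le5\,r(A)$ can be found in polynomial time. In particular, a microgrid of Section III with a bipartite reduced network can be stabilized in this way with at most five times the minimum number of retunings.*

*Proof.* If $A\succ0$, take $S=\emptyset$. Otherwise run the procedure. Let $S_*$ be an optimal set, of size $r\ge1$, and let $\phi$ be as in (6).

Let $g$ minimize $g^TH'g$ subject to $g_i\ge\phi_i$ for $i\in S_*$. The optimality conditions give $g=G'q$, where $q\ge0$ is supported on $S_*$ and $g_i=\phi_i$ whenever $q_i>0$. Since $G'$ is entrywise nonnegative, $g\ge0$ and $q_i\le\phi_i/G'_{ii}$. Therefore
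$$g^TH'g=\sum_{i\in S_*}q_i\phi_i\le\sum_{i\in S_*}\frac{\phi_i^2}{G'_{ii}}\le1.2\,r.\tag{7}$$
This step is the classical subadditivity of capacity.

Put $F=A+W'\succeq0$, and write $\|x\|_F^2=x^TFx$, with the same convention for $W'$. Since $F$ is a Z-matrix, $x_+^TFx_-\le0$ for the positive and negative parts of any vector $x$. Hence $\|x_+\|_F\le\|x\|_F$.

The vector $z=(\phi-g)_+$ vanishes on $S_*$. Thus $z^TAz\ge0$, which says that $\|z\|_{W'}\le\|z\|_F$. Using $0\le\phi\le z+g$, we obtain
$$
\begin{aligned}
\sqrt\Lambda\le\|\phi\|_{W'}&\le\|z\|_F+\|g\|_{W'}\\
&\le\|\phi\|_F+\|g\|_F+\|g\|_{W'}\le\sqrt\xi+\sqrt{2\,g^TH'g}.
\end{aligned}
$$
By (7), $\Lambda\le(0.01+\sqrt{2.4\,r})^2<2.44\,r$. Lemma IV.2 then gives $2\Phi<5r$, so Lemma IV.1 returns at most $5r$ indices.

It remains to bound the bit complexity. After clearing denominators, every nonzero eigenvalue of a principal submatrix has modulus at least $\max(1,a)^{-v}$. So the shift $\eta$ of Section III-A has polynomial length, and the number of iterations is polynomial.

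Since $H-W_{ii}e_ie_i^T\succeq0$, applying (5) to a principal submatrix gives
$$\det H\ge W_{ii}\det H_{-\{i\}}\ge W_{ii}\,|\det A_{-\{i\}}|.$$
The determinants of the accepted iterates decrease. Hence the entries of $W$ and $G$, the numbers $1/G_{ii}$, and the minimizers in step 2 are all at most exponential in a polynomial of the input length. Step 2 with $\xi=10^{-4}$ can therefore be carried out by the ellipsoid method. Its output can be rounded upward to polynomially many bits, because increasing diagonal entries preserves membership in $\mathcal W$. ∎

*Remark.* The theorem covers all four problems of Section III-B. It also applies when only a subset $T$ of the elements may be changed. Feasibility then means $A_{-T}\succ0$, and one applies the theorem to the Schur complement onto $T$, which is again a Z-matrix. Some constant loss is unavoidable for Z-matrices. If $E$ is an adjacency matrix, then $r(I-E)$ is the vertex cover number, which is NP-hard to approximate within $1.36$ [16].

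## V. Unstable Clusters and the Number of Retunings

### A. Radial and weakly meshed networks

Kron reduction of a passive junction creates triangles, so networks with such junctions need a separate argument. We use leaf elimination, as in [17].

**Theorem V.1.** *Suppose that the physical network, which may contain passive buses, becomes a forest after $f$ buses are removed. Then $u$ unstable clusters can be eliminated by retuning at most $2u+2f$ inverters.*

*Proof.* Extend (2) to all buses, using the unreduced Laplacian and $1/m_i=0$ on the set $\Pi$ of passive buses. Call this matrix $\hat A$. Its $\Pi$-block is negative definite, and its Schur complement is $A$. Hence $u(\hat A)=u+|\Pi|$, and a set $S$ of inverters is stabilizing exactly when $u(\hat A_{-S})=|\Pi|$.

We prove the following claim by induction on the order of the matrix. *If a symmetric matrix $\hat A$ is supported on a forest and has a negative definite $\Pi$-block, then some $S$ disjoint from $\Pi$ satisfies $u(\hat A_{-S})=|\Pi|$ and $|S|\le2(u(\hat A)-|\Pi|)$.*

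Call $u(\hat A)-|\Pi|$ the excess. We may assume that all principal minors are nonzero, a property inherited by Schur complements. Take a leaf or isolated vertex $\ell$, and let $p$ be its neighbor if there is one.

- Suppose $\ell\in\Pi$ or $\hat A_{\ell\ell}>0$. Eliminate $\ell$ by a Schur complement. The hypothesis and the excess are preserved, and the same set $S$ works.
- Suppose $\ell\notin\Pi$, $\hat A_{\ell\ell}<0$, and $p$ is absent or outside $\Pi$. Put $\ell$ and $p$ into $S$. Deleting $p$ isolates the negative entry at $\ell$, so the excess drops by at least one.
- Suppose $\ell\notin\Pi$, $\hat A_{\ell\ell}<0$, and $p\in\Pi$. Eliminate $\ell$ and remove $p$ from $\Pi$, which preserves the excess. Let $S'$ be the set given by induction. If $p\notin S'$, take $S=S'$. If $p\in S'$, take $S=(S'\setminus\{p\})\cup\{\ell\}$. Interlacing then gives $u(\hat A_{-S})\le1+u(\hat A_{-(S\cup\{p\})})=|\Pi|$.

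This proves the claim.

For the theorem, delete the $f$ given buses, of which $f_0$ are passive. The remaining forest has excess at most $u+f_0$. Apply the claim, and add the $f-f_0$ deleted inverters to $S$. Restoring the $f_0$ passive buses adds at most $f_0$ nonpositive eigenvalues, so $S$ is stabilizing. Its size is at most $2(u+f_0)+f-f_0\le2u+2f$. ∎

### B. Planar networks

The main step is to show that a planar network with few low modes has a vertex of small effective resistance to ground. We use two published results.

*Padded partitions* [18], [19]. There is an absolute constant $\Delta$ with the following property. Every planar graph with nonnegative edge lengths has a random partition into cells of diameter at most $\Delta$ in the shortest-path metric, such that the ball of radius $4$ about each vertex lies in its cell with probability at least $1/2$.

*The Hanani–Tutte theorem* [20]. A graph is planar if it has a drawing in which edges without a common endpoint never cross.

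Steps 1–3 below follow the metric duality and crossing arguments of [21], [22]. Step 4 replaces the vertex degree, on which those papers rely, by an effective resistance.

**Lemma V.2.** *Consider a planar graph with at most $v$ vertices, conductances $c_e>0$, and a probability vector $\pi$ on the vertices. Put*
$$\mathcal E(f)=\sum_{e=xy}c_e(f_x-f_y)^2,\qquad \|f\|_\pi^2=\sum_x\pi_xf_x^2 .$$
*Suppose that the form $\mathcal E(f)-\|f\|_\pi^2$ has at most $u$ negative eigenvalues, where $1\le u\le v$. Then some vertex $i$ satisfies*
$$f_i^2\le C_0\,u\ln(2v/u)\,\big(\mathcal E(f)+\|f\|_\pi^2\big)\quad\text{for all }f,\tag{8}$$
*where $C_0$ is an absolute constant.*

*Proof. Step 1: a few small cells carry a fixed share of the mass.* Take any edge lengths $\ell_e\ge0$ with $\sum c_e\ell_e^2\le1$. For a cell $Q$, let $Q^\circ$ be the set of vertices whose radius-$4$ balls lie in $Q$. Choose a padded partition with $\sum_Q\pi(Q^\circ)\ge1/2$.

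The function $f_Q=(1-\operatorname{dist}(\cdot,Q^\circ)/4)_+$ is supported in $Q$. On any edge $e$, at most two of these functions vary, each by at most $\ell_e/4$. Hence
$$\sum_Q\mathcal E(f_Q)\le\frac18,\qquad \mathcal E\Big(\sum_Q a_Qf_Q\Big)\le2\sum_Q a_Q^2\,\mathcal E(f_Q).$$

Call $Q$ good if $\pi(Q^\circ)>2\mathcal E(f_Q)$. The form $\mathcal E-\|\cdot\|_\pi^2$ is negative definite on the span of the good $f_Q$, so there are at most $u$ good cells. The other cells have total core mass at most $1/4$, so the good cells have total mass at least $1/4$. Discard those of mass below $1/(8u)$. The remaining cells have total mass at least $1/8$.

Choose a remaining cell with probability proportional to its mass. Choose two vertices in it independently according to $\pi$, and join them by a shortest path. This random path has length at most $\Delta$, and its law $P$ satisfies
$$P(\text{starts at }x,\text{ ends at }y)\le64u\,\pi_x\pi_y,\qquad P(\text{ends at }y)\le8\pi_y.\tag{9}$$

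*Step 2: a random path of bounded energy.* Consider the laws on oriented simple paths, single vertices included, that satisfy (9). They form a nonempty compact convex set. Write $w_e=P(e\in\gamma)$, and choose $P$ to minimize $E=\sum w_e^2/c_e$.

We claim that $E\le\Delta^2$. If $E>0$, apply Step 1 to $\ell_e=w_e/(c_e\sqrt E)$. This gives an admissible law with edge probabilities $w'_e$ and $\sum w'_e\ell_e\le\Delta$. First-order optimality of $P$ gives $\sum w'_e\ell_e\ge\sqrt E$, which proves the claim.

Add a ground vertex, joined to each $y$ with $\pi_y>0$ by an edge of conductance $\pi_y$. Extend every path from its last vertex to ground, and define $w_e$ on the new edges in the same way. There are now at most $4v$ edges, and (9) gives
$$\sum_e w_e^2/c_e\le\Delta^2+8.\tag{10}$$

Let $P'$ be $P$ conditioned on using only edges with $w_e\ge1/(8v)$. This event has probability at least $1/2$, so $P'\le2P$. Put $D=128u$. The endpoint law of $P'$ is at most $D\pi_x\pi_y$.

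*Step 3: planarity forces paths to meet.* Say that two paths *meet* if they share a vertex other than ground. Sample vertices $x_1,\dots,x_K,y_1,\dots,y_K$ independently from $\pi$, where $K=12D$. Independently for each pair $(a,b)$, assign a path $\gamma$ with endpoints $x_a,y_b$ with probability $P'(\gamma)/(D\pi_{x_a}\pi_{y_b})$. With the remaining probability, leave the pair empty.

The occupied pairs are the edges of a simple graph on $2K$ abstract vertices. Each pair carries a given path $\gamma$ with probability $P'(\gamma)/D$. Two pairs with no common abstract vertex are independent.

Call two occupied pairs *conflicting* if they have no common abstract vertex and their paths meet. Choose a maximal matching of conflicting pairs. Draw the unmatched pairs along their paths in the plane, omitting the ground edges, and perturb the drawing slightly into general position. By the Hanani–Tutte theorem they form a planar graph, so there are at most $6K=72D$ of them. The expected number of occupied pairs is $K^2/D=144D$.

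Let $J(\gamma,\gamma')$ be $1/(144D)$ times the expected number of pairs that carry $\gamma$ and are matched to a pair carrying $\gamma'$. Then $J$ is symmetric and is supported on meeting paths. Writing $J(\gamma)=\sum_{\gamma'}J(\gamma,\gamma')$, we have
$$J(\gamma)\le P'(\gamma),\qquad \sum_\gamma J(\gamma)\ge\frac12,\qquad J(\gamma,\gamma')\le144D\,P'(\gamma)P'(\gamma').$$

Repeatedly set to zero the row and column of any $\gamma$ with $0<J(\gamma)<P'(\gamma)/8$. This removes total mass at most $1/4$. For the surviving paths, define
$$\kappa(\gamma,\gamma')=\frac{J(\gamma,\gamma')}{J(\gamma)},\qquad \sigma(\gamma)=\frac{J(\gamma)}{\sum_{\gamma'}J(\gamma')}.$$
The product $\sigma(\gamma)\kappa(\gamma,\gamma')$ is symmetric, and for an absolute constant $C_1\ge4$,
$$\sigma\le8P,\qquad \kappa(\gamma,\gamma')\le C_1u\,P(\gamma').\tag{11}$$

*Step 4: switching between paths at doubling scales.* For each unordered pair of meeting paths, fix one common vertex other than ground. For each surviving $\gamma$, divide $[0,1)$ into intervals $I(\gamma,\gamma')$ of lengths $\kappa(\gamma,\gamma')$. Order these intervals as the corresponding meeting vertices occur along $\gamma$.

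A *state* is a pair $(\gamma,t)$ with $t\in[0,1)$. If $t\in I(\gamma,\gamma')$, its *position* is the meeting vertex of $\gamma$ and $\gamma'$. We use two moves.

- A *slide of level $j$* resamples $t$ uniformly within its dyadic interval of length $2^{-j}$. The position travels along $\gamma$.
- A *switch* replaces $(\gamma,t)$, where $t\in I(\gamma,\gamma')$, by $(\gamma',t')$ with $t'$ uniform in $I(\gamma',\gamma)$. The position does not change.

Both moves preserve the law in which $\gamma\sim\sigma$ and $t$ is uniform. Start from this law, and let $h=\lceil\log_2(v/u)\rceil$. For $j=h,h-1,\dots,0$, make a slide of level $j$, called leg $j$, and then a switch. Finally, follow the current path to ground, and call this leg $-1$.

Let $a_j(e)$ be the probability that leg $j$ traverses $e$, conditional on the initial state. We claim that
$$\mathbb E\,a_j(e)\le8\cdot2^{-j}w_e,\qquad a_j(e)\le2C_1u\,2^jw_e.\tag{12}$$

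For the first bound, stationarity and (11) show that the current path contains $e$ with probability at most $8w_e$. This settles $j=-1$. For $j\ge0$, position is monotone in $t$, so at most one dyadic interval of level $j$ has positions on both sides of $e$. This gives the factor $2^{-j}$.

For the second bound, first let $j<h$. Conditional on the past, the preceding slide made $t$ uniform on an interval of length $2^{-j-1}$. The following switch therefore selects $\gamma'$ with probability at most $2^{j+1}C_1uP(\gamma')$. Summing over the paths that contain $e$ gives the bound. For $j=h$, only edges with $w_e\ge1/(8v)$ are used, so $a_h(e)\le8vw_e\le8u2^hw_e$.

Apply the second bound in (12) to the smaller index and the first bound to the larger index. This gives
$$\mathbb E[a_j(e)a_{j'}(e)]\le16C_1u\,2^{-|j-j'|}w_e^2 .$$
Put $a(e)=\sum_ja_j(e)$. Summing over $j$, $j'$ and $e$, and using (10), we get
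$$\mathbb E\sum_e\frac{a(e)^2}{c_e}\le48C_1u(h+2)(\Delta^2+8)\le C_0\,u\ln(2v/u).$$

Fix an initial state for which the sum obeys this bound, and let $i$ be its position. Extend $f$ by zero at ground. Every realization of the walk leads from $i$ to ground, so
$$|f_i|\le\sum_{e=xy}a(e)\,|f_x-f_y| .$$
Cauchy–Schwarz now gives (8). ∎

**Theorem V.3.** *There is an absolute constant $C$ such that every $v\times v$ Z-matrix $A$ with a planar graph and $u=u(A)\ge1$ satisfies*
$$u\le r(A)\le C\,u\ln(2v/u).$$
*In particular, a microgrid of Section III with a planar bipartite reduced network and $u$ unstable clusters can be stabilized by retuning at most $Cu\ln(2v/u)$ inverters.*

*Proof.* Run the procedure of Section IV with $\xi=0$. Lemmas IV.1 and IV.2 give $r(A)\le2\Lambda+2$, so it suffices to bound $\Lambda$. Put $Z=\phi^TW'\phi\ge\Lambda$. We may assume $Z>0$.

By (6), $(A+W')\phi=0$. Since $A$ is a Z-matrix and $\phi\ge0$, the support of $\phi$ is a union of connected components. On this support, define
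$$c_{ij}=-A_{ij}\phi_i\phi_j/Z,\qquad \pi_i=W'_{ii}\phi_i^2/Z.$$
For $x_i=\phi_if_i$, the equation $(A+W')\phi=0$ gives
$$x^TAx=Z\big(\mathcal E(f)-\|f\|_\pi^2\big),\qquad x^TH'x=Z\big(\mathcal E(f)+\|f\|_\pi^2\big).$$

The first identity shows that Lemma V.2 applies. Let $i$ be the vertex it provides, and take $x=G'e_i$. This vector is supported in the component of $i$, and $x_i=x^TH'x=G'_{ii}$. Then (8) and (6) give
$$\Lambda\le Z\le C_0u\ln(2v/u)\,\frac{\phi_i^2}{G'_{ii}}\le1.2\,C_0u\ln(2v/u).\qquad∎$$

*Remark.* Consider the weak-grid model of Section III-B on any planar network with $v$ buses, and suppose that every bus is an admissible site. Theorem V.3 shows that $u$ modes violating the short-circuit ratio criterion can be removed by $O(u\log(2v/u))$ ideal grid-forming sources. Passive buses and odd cycles are allowed in this statement.

## VI. Validation on Extremal Networks

We now test the bounds and their hypotheses on explicit families. Each matrix below is realized as a microgrid through (3), after sign changes where needed.

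**Theorem VI.1.** *Microgrids of Section III, without passive buses, exist with the following properties.*

1. *The network is radial, $u=1$, and $r=2$.*
2. *For any $u\ge1$ and $L\ge2$, the network is planar and bipartite, $v=uL^2$, and $r\ge c\,u\ln(2v/u)$ for an absolute $c>0$.*
3. *For arbitrarily large $v$, the network is bipartite, $u=1$, and $r>v/4$.*
4. *For arbitrarily large $v$, the network is planar, $u=1$, and $r\ge\sqrt v$.*

*Proof.* 1) Take the $2\times2$ matrix with diagonal entries $-1/2$ and off-diagonal entries $1$.

2) Let $A$ be the Laplacian of the $L\times L$ square lattice minus $L^{-2}I$. The second Laplacian eigenvalue is $4\sin^2(\pi/2L)\ge4/L^2$, so $u(A)=1$.

Given a set $S$ of size $s\ge1$, let $d(x)$ be the $\ell^\infty$ distance to $S$, and put
$$f_x=\min\{1,\ 2\ln(1+d(x))/\ln L\}.$$
This function vanishes on $S$ and equals $1$ at all but at most $4sL$ sites. There are $O(s(j+1))$ edges between distances $j$ and $j+1$. Each contributes at most $4/((j+1)\ln L)^2$ to the energy, and only $j<\sqrt L$ contribute. Hence
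$$f^TAf\le O(s/\ln L)-1+4s/L,$$
which is negative for $s\le c'\ln L$. Thus each lattice needs at least $\max(1,c'\ln L)$ deletions. Join $u$ copies in a chain by off-diagonal entries small enough to preserve the inertia.

3) On the complete bipartite graph $K_{L,L}$, take diagonal entries $L/2$ and edge entries $1$. Then $u=1$. A submatrix with $L_1$ and $L_2$ vertices on the two sides is positive definite only if $L_1L_2<L^2/4$. This requires more than $L/2$ deletions.

4) Use coordinates $x_{a,b}$ for $1\le a\le b\le L$, so that $v=L(L+1)/2\le L^2$. The form
$$x^TPx=\sum_{a<b}(x_{a,b}+x_{a,b-1}+x_{a+1,b})^2$$
has nonnegative coefficients, and its graph is a triangular lattice. Its kernel is parametrized by $y_a=x_{a,a}$.

On the kernel, $x_{a,b}$ is a linear form involving exactly $y_a,\dots,y_b$. Its square contains $y_ay_b$, and otherwise contains only monomials from shorter subintervals. These squares therefore form a basis of the quadratic forms in $y$.

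Choose a linear form $w^Ty$ outside the span of every $L-1$ of the forms $x_{a,b}$. Then choose a diagonal matrix $D$ such that $x^TDx=\eta\|y\|^2-(w^Ty)^2$ on the kernel. For small $\eta>0$, this form takes a negative value after any $L-1$ coordinates are set to zero. For large $K$, the matrix $A=KP+D$ has positive row sums and $u(A)=1$, while $r(A)\ge L$. ∎

Odd cycles also obstruct efficient selection. The next reduction uses the following result from [23], in the form employed for linear systems in [24]. For every $c>1$, it is NP-hard to distinguish set systems that have an exact cover by $s$ sets from those in which every cover uses at least $cs$ sets.

**Theorem VI.2.** *For microgrids of Section III on arbitrary networks, approximating the minimum number of retunings within any constant factor is NP-hard, even when $u=1$.*

*Proof.* Put $R=\lceil cs\rceil$, and replace each element of the set system by $R$ copies. Introduce a coordinate $y_e$ for each nonempty set, a coordinate $z_j$ for each element copy, and coordinates $h_1,\dots,h_R$. With $\zeta=\sum_jz_j$, define
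$$x^TAx=sR\sum_e\Big(y_e+\sum_{j\in e}z_j\Big)^2+\frac12\|z\|^2+\sum_{l=1}^R(h_l+\zeta)^2-R\zeta^2 .$$
After expansion, all coefficients are nonnegative, so (3) applies. The form is a positive definite form minus one square, so $u\le1$.

Suppose that an exact cover by $s$ sets exists, and delete their coordinates $y_e$. By Cauchy–Schwarz, the corresponding terms sum to at least $R\zeta^2$. The remaining form is therefore positive definite, and $r\le s$.

Suppose instead that every cover has at least $cs$ sets, and delete fewer than $cs$ coordinates. Some undeleted copy $j$ belongs to no deleted set, and some $h_l$ is undeleted. Take $z_j=1$, $h_l=-1$, $y_e=-1$ for $e\ni j$, and all other coordinates zero. The form equals $-1/2$, so $r\ge cs$. With nothing deleted, the same vector shows that $u=1$ in both cases. ∎

A guarantee remains on all networks if the comparison set must leave a margin. It is obtained by randomizing the eigenvector rule of [4]. Let $\tilde C=M^{1/2}\mathcal BM^{1/2}$, and start from $S=\emptyset$. While the largest eigenvalue $\mu$ of $\tilde C_{-S}$ is at least $\mu_{cr}$, take a unit eigenvector $\psi$ for it and add one index $i$ to $S$ with probability $\psi_i^2$.

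**Theorem VI.3.** *Consider any microgrid of Section III and any $\varepsilon>0$. Suppose that retuning $r_\varepsilon$ inverters can bring all $\mu_i$ below $\mu_{cr}/(1+\varepsilon)$. Then the randomized rule returns a stabilizing set of expected size at most $(1+1/\varepsilon)\,r_\varepsilon$.*

*Proof.* Let $S_*$ be the comparison set. At any step, let $p=\sum_{i\in S_*\setminus S}\psi_i^2$, and let $z$ be $\psi$ with these coordinates set to zero. Since $\tilde C_{-S}\succeq\mu\psi\psi^T$,
$$\mu_{cr}(1-p)^2\le z^T\tilde C_{-S}z\le\frac{\mu_{cr}}{1+\varepsilon}(1-p).$$
Hence $p\ge\varepsilon/(1+\varepsilon)$. Each step therefore selects a new member of $S_*$ with at least this conditional probability. There are at most $r_\varepsilon$ such selections, and taking expectations gives the bound. ∎

## VII. Conclusion

This paper has quantified the cost of stabilizing the critical clusters of a uniform linearized microgrid. Each unstable cluster costs at most two retunings in a radial network, and logarithmically many in a planar bipartite one. Both bounds are attained, the second up to a constant. On every bipartite reduced network, a stabilizing set within a factor of five of the smallest can be computed in polynomial time. Unless P = NP, no constant factor is possible on general networks.

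The results concern the spectral criterion (1) and its weak-grid counterpart. They do not cover non-uniform $R/X$ ratios or the effect of loading on the droop model. They count the retuned units, but do not limit how far each gain must be lowered or how much power sharing changes. The best approximation factor and the best constant in Theorem V.3 remain open.
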